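# Which Subspace Minimizes the Robust Tracking Loss? A Sharp Threshold with Missing Data and Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust subspace trackers such as PETRELS-ADMM are analyzed through an expected loss that combines least squares with an $\ell_1$ penalty on outliers. In this report, we ask which subspace minimizes that loss, and we answer the question in high dimension. There is an explicit threshold $\lambda_c>0$ with the following property. Every near-minimizer keeps the signal directions of power above $\lambda_c$ and replaces each of the others by a coordinate axis. This happens with infinitely many samples, and even without outliers. The threshold is inversely proportional to the fraction of observed entries and grows linearly with the outlier amplitude. An $\ell_{2,\infty}$ constraint on an orthonormal basis removes it. The proof rests on a sharp inequality, valid in every dimension and for Gaussian scale mixtures of noise: fitting $d$ parameters lowers the expected Huber loss by at most the expected loss of $d$ entries.

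**Index Terms**

Robust subspace tracking, online robust PCA, missing data, outliers, Huber loss, phase transition.

## I. Introduction

Subspace tracking estimates a low-dimensional signal subspace from a stream of vectors. For complete data in white noise, least squares is a safe criterion, because the noise contributes the same amount to the expected loss of every candidate subspace. A loss that resists entrywise outliers is not rotation invariant, so this argument no longer applies.

Thanh, Dung, Trung and Abed-Meraim [1] base PETRELS-ADMM on such a loss, and state their guarantee as convergence to a stationary point of its expectation $f$. This leaves a prior question: *which subspaces does $f$ prefer, and how strong must a signal be to overcome the preference?*

### A. Related Works

The analysis in [1] follows those of online dictionary learning [2] and online robust PCA [3]. These works relate the iterates to a batch objective, and leave aside the relation between that objective and the true subspace.

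The closest statistical results are consistency theorems. He, Li, Liu and Zhou [4] treat the global minimizer of the entrywise Huber loss, and Chen, Dolado and Gonzalo [5] treat the quantile loss. Both assume signal powers proportional to the dimension and confine the loadings to a compact set. The Huber estimator of d'Orsi et al. [6] is likewise constrained entrywise. On the negative side, Ma and Fattahi [7] show that the true matrix need not be locally optimal in $\ell_1$ low-rank recovery.

Bias caused by fitting new coefficients to each sample goes back to Neyman and Scott [8]. The spectral threshold of [9] has a different origin, since it disappears with infinitely many samples.

Coordinate subspaces are also extremal in Vaaler's theorem on cube sections [10], in its recent surface-area version [11], and for projections of the cross-polytope [12]. Our Proposition 1 is a relative of these results, since the dual of Huber regression is a problem on a cube section.

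We borrow three techniques. They are heat-flow interpolation, as used for Brascamp–Lieb inequalities and their reverse forms [13], [14], maximal correlation [15], [16], and the quadratic expansion of M-estimation [17]. The constant $\nu/\beta$ below appears in Ronchetti's robust model selection [18].

### B. Contributions

- We find the asymptotic minimum of $f$ and the form of all its near-minimizers, for every fixed rank, with missing data and outliers (Theorem 1). To our knowledge, neither the threshold nor the collapse onto coordinate axes was known.
- We show that an incoherence constraint restores consistency at every positive signal power (Theorem 2). Thus constraints like those in [4]–[6] cannot be dropped for weak signals.
- We prove a sharp degrees-of-freedom inequality for Huber regression with contaminated noise and arbitrary design (Proposition 1). It gives the exact minimum of $f$ in every dimension when there is no signal (Theorem 3).

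### C. Report organization

Section II gives the model, Section III the results and the key lemmas, and Section IV some examples. Section V concludes. All proofs are in the Appendix.

### D. Notations

Bold letters denote vectors and matrices, and a set used as a subscript selects rows. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{2,\infty}$ for the largest row norm, and $\mathbf e_i$ for a coordinate vector. The positive part of a number or symmetric matrix is $(\cdot)_+$. The symbols $g,\mathbf g,\mathbf g'$ denote standard Gaussians, independent of the other variables unless stated otherwise. Constants $C$ do not depend on the ambient dimension.

## II. Problem Formulation

### A. The Expected Loss

We observe the entries of $\mathbf x=\mathbf A\mathbf w+\boldsymbol\xi\in\mathbb R^n$ on a random set $\Omega$. Here $\boldsymbol\xi$ is the sum of noise and outliers. Minimizing over the outlier variable in [1, Eq. (3)] gives the Huber function with $\tau=\rho/2$:
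$$H(y)=H_\tau(y)=\min_s\{(y-s)^2+\rho|s|\}=\begin{cases}y^2,&|y|\le\tau,\\ 2\tau|y|-\tau^2,&|y|>\tau.\end{cases}$$
The expected loss [1, Eq. (4)] is therefore
$$f(\mathbf U)=\mathbb E\min_{\mathbf u}\sum_{i\in\Omega}H\big(x_i-(\mathbf U\mathbf u)_i\big).$$
It depends only on the span of $\mathbf U\in\mathbb R^{n\times r}$, so we take $\mathbf U$ orthonormal.

### B. Assumptions

The mask, the noise and the coefficients are independent. Only $n$ and $\mathbf A$ vary in our limits.

**(A-1)** Each entry is observed independently with probability $p\in(0,1]$.

**(A-2)** The $\xi_i$ are independent copies of $\xi=\sigma g+s$, where $\sigma>0$. The outlier is $s=\omega g'$, with a random scale $\omega\ge0$ such that $\mathbb E\omega^q<\infty$ for some $q>1$. This includes sparse Gaussian, Laplace and Student outliers of any density, and it allows infinite variance.

**(A-3)** The columns $\mathbf a_1,\dots,\mathbf a_r$ of $\mathbf A$ are orthonormal, and $\mu_n=\|\mathbf A\|_{2,\infty}\to0$. Also $\mathbf w\sim\mathcal N(\mathbf 0,\boldsymbol\Lambda)$, where $\boldsymbol\Lambda$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_r\ge0$.

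Let $\psi=H'/2$, which clips at $\pm\tau$. Define
$$m=\mathbb EH(\xi),\qquad \beta=\mathbb P(|\xi|\le\tau),\qquad \nu=\mathbb E\psi(\xi)^2,$$
$$\boxed{\lambda_c=\frac{\beta m-\nu}{p\beta^2}},\qquad F^*=-\frac{r\nu}{\beta}-p\beta\sum_{j=1}^r(\lambda_c-\lambda_j)_+ .$$

## III. Theoretical Analysis

**Theorem 1** *(Threshold).* We have $\lambda_c>0$, and the following hold as $n\to\infty$.

(a) $\inf f=npm+F^*+o(1)$.

(b) Suppose that $k$ of the $\lambda_j$ exceed $\lambda_c$ and that none equals it. If $f(\mathbf U_n)-\inf f\to0$, then there are sets $J_n$ of $r-k$ coordinates such that
$$\Big\|\mathbf U_n\mathbf U_n^T-\sum_{j\le k}\mathbf a_j\mathbf a_j^T-\sum_{i\in J_n}\mathbf e_i\mathbf e_i^T\Big\|_F\to0 .$$

In particular, the minimizers become orthogonal to every signal direction below the threshold. Since $\lambda_j=0$ is allowed, the theorem also covers an overestimated rank.

**Theorem 2** *(Incoherent subspaces).* If $\mathbf U_n$ has $d\le r$ orthonormal columns and $\|\mathbf U_n\|_{2,\infty}\to0$, then
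$$f(\mathbf U_n)=npm-\frac{d\nu}\beta+p\beta\sum_j\lambda_j\operatorname{dist}^2(\mathbf a_j,\operatorname{span}\mathbf U_n)+o(1).$$

Hence the true subspace misses the minimum by $p\beta\sum_j(\lambda_c-\lambda_j)_++o(1)$. On the other hand, let $\mu_n\le\delta_n\to0$. Minimizing $f$ subject to $\|\mathbf U\|_{2,\infty}\le\delta_n$ then recovers every direction with $\lambda_j>0$. The $\ell_{2,\infty}$ penalty of [1] does not impose this constraint, because it acts on an unnormalized basis that can be shrunk without changing $f$.

**Theorem 3** *(No signal).* If $\boldsymbol\Lambda=\mathbf 0$, then $\inf f=m\,\mathbb E(|\Omega|-r)_+$ for every $n>r$. When $p=1$, the minimizers are exactly the coordinate subspaces.

*Proof Sketch.* Fitting $\mathbf a_j$ saves $\nu/\beta+p\beta\lambda_j$ in expected loss. Fitting an axis saves $m$. This remains true with missing data, because a slightly perturbed axis can use another entry when its own is missing. The two savings are equal at $\lambda_c$. The main task is to show that no other subspace does better, which we do through the following results. □

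**Definition 1** *(Mixed regression).* Split a set of $N$ indices into $J$ and $I$. Given a loss $h$, put $h_i=h$ for $i\in J$ and $h_i(y)=y^2$ for $i\in I$. For a $d$-dimensional subspace $V\subseteq\mathbb R^N$, let
$$\Phi_V^h(\mathbf x)=\min_{\mathbf z\in V}\sum_ih_i(x_i-z_i).$$
When $h=H$ we omit the superscript and define
$$L_{\mathbf x}(\mathbf y)=\sum_i\big[h_i(x_i-y_i)-h_i(x_i)\big],\qquad \mathcal D(V)=\mathbb E\,\Phi_V(\boldsymbol\xi_J,\sqrt m\,\mathbf g_I)-(N-d)m .$$

**Proposition 1** *(Degrees of freedom).* Let $\boldsymbol\Pi$ be the orthogonal projector onto $V$.

(a) $\mathcal D(V)\ge0$ for every split and every $V$.

(b) Along any sequence of splits and subspaces of bounded dimension, $\mathcal D(V)\to0$ implies $\max_{i\in J}\Pi_{ii}(1-\Pi_{ii})\to0$.

*Proof Sketch.* Every finite Gaussian scale mixture is built from zero by two operations: adding a Gaussian, and multiplying by a Bernoulli variable. Lemmas 1 and 2 show that both preserve (a), once it is stated for a whole class of losses. □

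That class is $\mathcal H$. It consists of the even $C^1$ functions with $h(0)=0$ and $h'(y)=2\int_0^y\kappa$, where $\kappa$ is even and nonincreasing on $[0,\infty)$, $0\le\kappa\le1$, and $0<\int\kappa<\infty$. Writing $\kappa$ as a mixture of indicators of intervals shows that each $h\in\mathcal H$ is a positive mixture of Huber functions $H_\theta$.

**Lemma 1** *(Adding Gaussian noise).* Let $h\in\mathcal H$ and $v>0$. Put $a=\mathbb Eh(\sqrt v g)$ and $h^v(y)=\mathbb Eh(y+\sqrt vg)-a$. Then $h^v\in\mathcal H$, and for every $\mathbf x$,
$$\mathbb E\,\Phi^h_V\big(\mathbf x+(\sqrt v\,\mathbf g_J,\sqrt a\,\mathbf g_I)\big)\ge\Phi_V^{h^v}(\mathbf x)+(N-d)a .$$

**Lemma 2** *(Sparsifying the noise).* Let $h\in\mathcal H$, $a\ge0$ and $0<\varepsilon\le1$. Let the $\eta_i$ be independent, symmetric and integrable, and let the $b_i$ be independent Bernoulli$(\varepsilon)$ variables, independent of them. Then
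$$\mathbb E\,\Phi_V^h\big((b_i\eta_i)_{i\in J},\sqrt{\varepsilon a}\,\mathbf g_I\big)\ge\varepsilon\,\mathbb E\,\Phi_V^h(\boldsymbol\eta_J,\sqrt a\,\mathbf g_I).$$

**Lemma 3** *(Uniform coercivity).* Let $\mathbf X=(\boldsymbol\xi_J,\sqrt a\,\mathbf g_I)$, let $W$ be a subspace, and put $Y=\sup_{\mathbf y\in W}(\tau\|\mathbf y\|-L_{\mathbf X}(\mathbf y))$. Then $\mathbb EY^{q'}\le C$, where $q'>1$ and $C$ depend only on $\dim W$, $a$, $\tau$ and the law of $\xi$.

We now fix the mask. Put $\mathbf B=\mathbf A_\Omega$, with columns $\mathbf b_j$. Let $V\subseteq\mathbb R^\Omega$ have dimension $d\le r$ and an orthonormal basis $\mathbf Q$ with rows $\mathbf q_i$. Using the Huber loss on all coordinates, define
$$F_\Omega(V)=\mathbb E\min_{\mathbf u}L_{\boldsymbol\xi_\Omega}(\mathbf Q\mathbf u-\mathbf B\mathbf w),\quad\text{so that}\quad f(\mathbf U)=npm+\mathbb E_\Omega F_\Omega(\operatorname{span}\mathbf U_\Omega).\tag{1}$$
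In the next two lemmas, $\Omega$ and $V$ are deterministic sequences indexed by $n$. A split $\Omega=J\cup I$ is *admissible* if $|J|\mu_n\to0$ and $\|\mathbf Q_I\|_{2,\infty}\to0$.

**Lemma 4** *(Reduction to a mixed regression).* We have $|F_\Omega(V)|\le C$. For an admissible split, let $\tilde V$ be the span of $\tilde{\mathbf Q}=\binom{\mathbf Q_J}{\sqrt\beta\,\mathbf Q_I}$, and let $\boldsymbol\zeta=\sqrt{\nu/\beta}\,\mathbf g_I+\sqrt\beta\,\mathbf B_I\mathbf w$. Then
$$F_\Omega(V)=\mathbb E\,\Phi_{\tilde V}(\boldsymbol\xi_J,\boldsymbol\zeta)-m|J|-\nu|I|/\beta+o(1).$$

**Lemma 5** *(Threshold for a fixed mask).* Suppose $\mathbf B^T\mathbf B\to p\mathbf I$.

(a) $\liminf F_\Omega(V)\ge F^*$.

(b) Let $k$ be as in Theorem 1(b), and suppose $F_\Omega(V)\to F^*$. Then $J=\{i:\|\mathbf q_i\|^2\ge1/2\}$ eventually has $r-k$ elements. Moreover, the vectors $\mathbf b_j$ ($j\le k$) and $\mathbf e_i$ ($i\in J$) are at distance $o(1)$ from $V$.

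## IV. Examples

*1) No outliers.* For $\rho=2\sigma$, the formula gives $\lambda_c\approx0.137\,\sigma^2/p$. As $\rho\to0$, the threshold tends to $(2-\pi/2)\sigma^2/p$.

*2) Large outliers.* Let a fraction $\varepsilon\in(0,1)$ of the entries carry $\mathcal N(0,\omega_0^2)$ outliers. As $\omega_0\to\infty$,
$$\lambda_c\sim\sqrt{\frac2\pi}\;\frac{\varepsilon\rho\,\omega_0}{p(1-\varepsilon)\,\mathbb P(\sigma|g|\le\tau)} .$$
Any fixed signal is therefore lost once the outliers are large enough. By contrast, for $p=1$ the expected least squares loss recovers every direction with $\lambda_j>0$, because the noise covariance is a multiple of the identity.

*3) Some assumption on the outliers is needed.* Let $s=\pm\omega_0$ with probability $\varepsilon/2$ each, and $s=0$ otherwise. Take $1<\omega_0/\tau<(2-\varepsilon)/(2-2\varepsilon)$. For small $\sigma$ we have $\beta m<\nu$. The proof of Theorem 2 does not use the scale-mixture form, so it applies to this law. With $p=1$, no signal and large $n$, incoherent subspaces then beat the coordinate ones.

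## V. Conclusions

The loss behind PETRELS-ADMM favors coordinate axes, and a signal direction survives when its power exceeds $\lambda_c$ and is lost when its power is smaller. Bounding the rows of an orthonormal basis removes this preference.

These are statements about the global minimization of $f$. We do not determine which stationary point a given implementation reaches. We also do not cover one-sided outliers, such as those simulated in [1].

## VI. Appendix

### A. Technical Propositions

**Proposition 2** ([19]). If two nonnegative integrable functions are even and nonincreasing on $[0,\infty)$, so is their convolution.

Say that a pair $(X,X')$ has *constant $\varepsilon$* if $\operatorname{Var}\mathbb E[R(X')\mid X]\le\varepsilon\operatorname{Var}R(X')$ for every square-integrable $R(X')$.

**Proposition 3** ([15], [16]). A Gaussian pair with squared correlation $\varepsilon$ has constant $\varepsilon$. If independent pairs $(X_i,X_i')$ each have constant $\varepsilon$, so does the pair of vectors $(\mathbf X,\mathbf X')$.

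Throughout, $\kappa_t(y)=\mathbb E\kappa(y+\sqrt tg)$. By Proposition 2, $0<\kappa_t(y)\le\kappa_t(0)\le1$ for $t>0$. For $h=H$ we have $\kappa_t(y)=\mathbb P(|y+\sqrt tg|\le\tau)$, which is strictly decreasing in $|y|$.

**Proposition 4.** $\nu<\beta m$, and hence $\lambda_c>0$.

*Proof.* Let $m_v,\beta_v,\nu_v$ be the three constants for noise $\sqrt vg$. Differentiating along the heat flow gives
$$m_v=\int_0^v\kappa_t(0)\,dt,\qquad \nu_v=\int_0^v\mathbb E\,\kappa_t(\sqrt{v-t}\,g)^2\,dt .$$
Since $\mathbb E\kappa_t(\sqrt{v-t}\,g)=\beta_v$, we get $\nu_v<\beta_vm_v$. Now average over $v=\sigma^2+\omega^2$. As $\beta_v$ decreases and $m_v$ increases in $v$, we have $\mathbb E\beta_vm_v\le\beta m$. □

### B. Proof of Lemma 1

Proposition 2 gives $h^v\in\mathcal H$. For $0\le t\le v$, put $a(t)=\mathbb Eh(\sqrt tg)$, so that $a'(t)=\kappa_t(0)$. Define
$$h_{i,t}(y)=\begin{cases}\mathbb Eh(y+\sqrt tg),&i\in J,\\ y^2+a(t),&i\in I,\end{cases}\qquad \Psi_t(\mathbf x)=\min_{\mathbf z\in V}\sum_ih_{i,t}(x_i-z_i),$$
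$$\mathbf X_t=\mathbf x+\big(\sqrt{v-t}\,\mathbf g_J,\sqrt{a-a(t)}\,\mathbf g_I\big),\qquad G(t)=\mathbb E\Psi_t(\mathbf X_t).$$
The function $G$ is continuous on $[0,v]$. Its value $G(0)$ is the left side of the lemma, and $G(v)=\Phi_V^{h^v}(\mathbf x)+Na$.

For $t>0$ the losses are smooth and coercive, with positive second derivatives. By the implicit function theorem, the optimal residual $\hat{\mathbf y}$ depends smoothly on $t$ and on the data. Let $\mathbf Q$ be an orthonormal basis of $V$, and put
$$D_i=\tfrac12h_{i,t}''(\hat y_i),\qquad \mathbf D=\operatorname{diag}(D_i),\qquad \gamma_i=D_i\,\mathbf q_i^T(\mathbf Q^T\mathbf D\mathbf Q)^{-1}\mathbf q_i .$$
The $\gamma_i$ are the diagonal entries of an orthogonal projector of rank $d$. They therefore lie in $[0,1]$ and sum to $d$. Since $\mathbf D\preceq\mathbf I$, we also have $\gamma_i\ge D_i\Pi_{ii}$.

Let $c_i=1$ on $J$ and $c_i=\kappa_t(0)$ on $I$. Differentiating the optimality condition and using the envelope theorem, we obtain
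$$\partial_{x_i}\hat y_i=1-\gamma_i,\qquad \tfrac12\partial^2_{x_i}\Psi_t=D_i(1-\gamma_i),\qquad \partial_t\Psi_t=\sum_ic_iD_i.\tag{2}$$
These derivatives are bounded, and the variance of the $i$-th entry of $\mathbf X_t$ decreases at rate $c_i$. Hence
$$G'(t)=\mathbb E\sum_ic_iD_i\gamma_i=d\,\kappa_t(0)-\mathbb E\sum_{i\in J}(\kappa_t(0)-D_i)\gamma_i .$$
Integrating over $[0,v]$ gives
$$G(0)\ge\Phi^{h^v}_V(\mathbf x)+(N-d)a+\sum_{i\in J}\Pi_{ii}\int_0^v\mathbb E\big[(\kappa_t(0)-\kappa_t(\hat y_i))\,\kappa_t(\hat y_i)\big]dt.\tag{3}$$
The last term is nonnegative. □

### C. Proof of Lemma 2

Let $\mathbf X=(\boldsymbol\eta_J,\sqrt a\,\mathbf g_I)$. Put $X_i'=b_iX_i$ on $J$, and $X_i'=\varepsilon X_i+\sqrt{\varepsilon(1-\varepsilon)a}\,g_i'$ on $I$. Then $\mathbf X'$ has the law on the left side of the lemma, and $\mathbb E[\mathbf X'\mid\mathbf X]=\varepsilon\mathbf X$.

Each pair $(X_i,X_i')$ has constant $\varepsilon$. On $I$, this is Proposition 3. On $J$, it follows from
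$$\operatorname{Var}\mathbb E[R(b\eta)\mid\eta]=\varepsilon^2\operatorname{Var}R(\eta),\qquad \operatorname{Var}R(b\eta)\ge\varepsilon\operatorname{Var}R(\eta).$$

Let $R$ be an odd function of $\mathbf X'$, and put $TR=\varepsilon^{-1}\mathbb E[R\mid\mathbf X]$. Since $R$ has mean zero, Jensen's inequality and Proposition 3 give
$$\varepsilon\,\mathbb E|TR|\le\mathbb E|R|,\qquad \varepsilon\,\mathbb E(TR)^2\le\mathbb ER^2.\tag{4}$$
We interpolate between these bounds. Write $R=R_1+R_2$, where $R_1$ is $R$ clipped at $\pm\theta$. Both parts are odd, and
$$H_\theta(R)=R_1^2+2\theta|R_2|,\qquad H_\theta(TR)\le(TR_1)^2+2\theta|TR_2| .$$
By (4), $\varepsilon\mathbb EH_\theta(TR)\le\mathbb EH_\theta(R)$. Mixing over $\theta$ gives the same bound for $h$.

Let $\hat{\mathbf y}$ be the optimal residual of least norm at $\mathbf X'$. It is an odd function of $\mathbf X'$. It is integrable, because $\sum h_i(\hat y_i)\le\sum h_i(X_i')$. Taking conditional expectations in $\mathbf X'-\hat{\mathbf y}\in V$ gives $\mathbf X-T\hat{\mathbf y}\in V$. Therefore
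$$\varepsilon\,\mathbb E\Phi_V^h(\mathbf X)\le\varepsilon\sum_i\mathbb Eh_i(T\hat y_i)\le\sum_i\mathbb Eh_i(\hat y_i)=\mathbb E\Phi^h_V(\mathbf X').\qquad\square$$

### D. Proof of Lemma 3

Since $\|\mathbf y\|\le\|\mathbf y_J\|+\|\mathbf y_I\|$, we may treat the two blocks separately. The quadratic block contributes at most $(\tau/2+\|\mathbf p\|)^2$, where $\mathbf p$ is the projection of $\sqrt a\,\mathbf g_I$ onto $W_I$. This has bounded moments, so assume $I=\emptyset$.

Let $\mathbf Q$ be an orthonormal basis of $W$. Fix $\alpha\in(0,1)$ with $q_1=(1-\alpha)q>1$. For large $R$, put $K=\{i:\|\mathbf q_i\|^2>R^{-\alpha}\}$, so that $|K|\le CR^\alpha$. Let $\iota_i=1\{|\xi_i|\le\tau/2\}$ and $\beta'=\mathbb E\iota_i>0$. Define
$$Z=\sum_{i\in K}(4\tau|\xi_i|+\tau^2),\qquad \boldsymbol\Delta=\sum_{i\notin K}(\iota_i-\beta')\mathbf q_i\mathbf q_i^T,$$
and let $S$ be the norm of the projection of $\psi(\boldsymbol\xi_{K^c})$ onto $W_{K^c}$. With probability at least $1-CR^{-q_1}$,
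$$Z\le\tau R/2,\qquad \|\boldsymbol\Delta\|\le\beta'R^{-\alpha/4}/2,\qquad S\le R^{\alpha/16}.\tag{5}$$
The first bound follows from the inequalities of Minkowski and Markov. The other two follow from Hoeffding's inequality, applied entrywise. For $\boldsymbol\Delta$, the squared weights in each entry sum to at most $R^{-\alpha}$.

Assume (5). Take $\mathbf y\in W$ with $\|\mathbf y\|=R$, and put $\theta=\|\mathbf y_{K^c}\|/R$. Since $2\tau|y|-\tau^2\le H(y)\le2\tau|y|$, the indices in $K$ contribute at least $2\tau\|\mathbf y_K\|-Z$ to $L_{\boldsymbol\xi}(\mathbf y)$.

Outside $K$ we have $|y_i|\le R^{1-\alpha/2}$, and so
$$H(\xi_i-y_i)-H(\xi_i)+2\psi(\xi_i)y_i\ge\iota_i\min(y_i^2,\tau|y_i|/2)\ge\tfrac\tau2R^{\alpha/2-1}\iota_iy_i^2 .$$
These indices thus contribute at least
$$R\Big[\tfrac\tau2R^{\alpha/2}(\beta'\theta^2-\|\boldsymbol\Delta\|)_+-2S\theta\Big].$$
If $\theta\ge R^{-\alpha/8}$, the bracket is at least $\theta(\tau\beta'R^{3\alpha/8}/4-2R^{\alpha/16})$. Otherwise it is at least $-2R^{-\alpha/16}$. In both cases it is at least $2\tau\theta-\tau/2$ for large $R$.

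Adding the two contributions gives $L_{\boldsymbol\xi}(\mathbf y)\ge\tau R$. By convexity, $L_{\boldsymbol\xi}(\mathbf y)\ge\tau\|\mathbf y\|$ for all $\mathbf y\in W$ with $\|\mathbf y\|\ge R$.

Let $R_*$ be the infimum of the radii with this property. Then $\mathbb P(R_*>R)\le CR^{-q_1}$. Convexity also gives $L_{\boldsymbol\xi}(\mathbf y)\ge-2\langle\psi(\boldsymbol\xi),\mathbf y\rangle$, so
$$Y\le\big(\tau+2\|\mathbf Q^T\psi(\boldsymbol\xi)\|\big)R_* .$$
The first factor has bounded moments of all orders. Hölder's inequality proves the claim for any $1<q'<q_1$. □

### E. Proof of Proposition 1

*Part (a).* Call a symmetric integrable variable $\eta$ *good* if, for independent copies $\eta_i$ and all $h\in\mathcal H$,
$$\mathbb E\,\Phi^h_V\big(\boldsymbol\eta_J,\sqrt{\mathbb Eh(\eta)}\,\mathbf g_I\big)\ge(N-d)\,\mathbb Eh(\eta).$$
Zero is good. If $\eta$ is good, so is $b\eta$, by Lemma 2. So is $\eta+\sqrt vg$, by Lemma 1 and the identity $\mathbb Eh(\eta+\sqrt vg)=a+\mathbb Eh^v(\eta)$.

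A Gaussian mixture with variances $v_1<\dots<v_l$ has the law of $\sqrt{v_1}\,g+b\eta$. Here $\eta$ is a mixture with the $l-1$ variances $v_j-v_1$, $j\ge2$. By induction, every finite mixture is good.

Each $h\in\mathcal H$ is Lipschitz, so approximating the scale in $L^1$ extends this to all integrable scale mixtures. In particular, $s$ and $\xi$ are good.

*Part (b).* Suppose $\mathcal D(V)\to0$, while $\Pi_{ii}\in[\delta,1-\delta]$ for some $i\in J$ along a subsequence. Apply (3) with $h=H$, $v=\sigma^2$ and $\mathbf x=(\mathbf s_J,\sqrt{m-a}\,\mathbf g_I')$, and average over $\mathbf x$. Since $s$ is good, the $i$-th integral in (3) tends to zero.

Along a further subsequence, its integrand tends to zero at some fixed $t\in(0,\sigma^2)$. At this $t$,
$$\mathbb P(\hat y_i\in\mathcal K)\to0\quad\text{for every compact }\mathcal K\subset(0,\infty).\tag{6}$$

Let $L^t$ be defined like $L$, using the losses $h_{j,t}$. The vector $\mathbf X=(\boldsymbol\xi_J,\sqrt m\,\mathbf g_I)$ can be realized as $\mathbf X_t$ plus independent Gaussian noise, and then $L^t_{\mathbf X_t}=\mathbb E[L_{\mathbf X}\mid\mathbf X_t]$.

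Let $\mathbf X^\circ$ be $\mathbf X_t$ with its $i$-th entry $X_{t,i}$ set to zero. This replacement changes $L^t$ by at most $4\tau|X_{t,i}|$. Apply Lemma 3 to $W=V+\mathbb R\mathbf e_i$, condition on $\mathbf X^\circ$, and use Markov's inequality. With probability at least $1/2$,
$$L^t_{\mathbf X^\circ}(\mathbf y)\ge\tau\|\mathbf y\|-C\qquad\text{for all }\mathbf y\in W.$$

On this event, the convex function $\chi(\theta)=\min_{\mathbf z\in V}L^t_{\mathbf X^\circ}(\mathbf z-\theta\mathbf e_i)$ satisfies $\chi(0)\le0$ and $\chi(\theta)\ge\tau\sqrt\delta\,|\theta|-C$. With $\theta_0=2C/(\tau\sqrt\delta)$, it follows that $\pm\chi'(\pm\theta_0)\ge\tau\sqrt\delta/2$.

Let $\hat y_i(\theta)$ be the residual at the data $\mathbf X^\circ+\theta\mathbf e_i$. We have $\chi'=h'_{i,t}(\hat y_i)$ and $|h_{i,t}'(y)|\le2|y|$. Hence $\hat y_i(-\theta_0)<0$ and $\hat y_i(\theta_0)\ge\tau\sqrt\delta/4$. By (2), $\hat y_i$ is nondecreasing and 1-Lipschitz in $\theta$. Therefore
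$$\hat y_i(\theta)\in[\tau\sqrt\delta/4,\ 2\theta_0+1]\qquad\text{for }\theta\in[\theta_0,\theta_0+1].$$
The entry $X_{t,i}$ is independent of $\mathbf X^\circ$ and has a fixed positive density. This contradicts (6). □

### F. Proof of Lemma 4

Write $\mathbf y=\mathbf Q_I\mathbf u-\mathbf B_I\mathbf w$, and compare the objectives
$$\mathcal L(\mathbf u)=L_{\boldsymbol\xi_\Omega}(\mathbf Q\mathbf u-\mathbf B\mathbf w),\qquad \tilde{\mathcal L}(\mathbf u)=L_{\boldsymbol\xi_J}(\mathbf Q_J\mathbf u)-2\sqrt\nu\,\langle\mathbf g_I,\mathbf y\rangle+\beta\|\mathbf y\|^2 .$$
The second equals $L_{\mathbf X}(\mathbf Q_J\mathbf u,\sqrt\beta\,\mathbf y)$ with $\mathbf X=(\boldsymbol\xi_J,\sqrt{\nu/\beta}\,\mathbf g_I)$. Its expected minimum is the main term on the right side of the lemma.

Each minimum lies between $-Y$, from Lemma 3 on a space of dimension at most $2r$, and the value at $\mathbf u=\mathbf 0$, which is bounded in $L^2$. So both minima are uniformly integrable, and $|F_\Omega(V)|\le C$. The same bounds show that the minimizers are bounded in probability. It remains to couple the objectives so that $\mathcal L-\tilde{\mathcal L}\to0$ in probability, uniformly for bounded $(\mathbf u,\mathbf w)$.

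On $J$, the two objectives differ by at most $2\tau|J|\mu_n\|\mathbf w\|\to0$. On $I$, the norm $\|\mathbf y\|$ is bounded and $\|\mathbf y\|_\infty\to0$. Write
$$H(\xi_i-y_i)-H(\xi_i)=-2\psi(\xi_i)y_i+R_i,\qquad 0\le R_i\le y_i^2 .$$
Since $\xi$ has a density, $\mathbb ER_i=(\beta+o(1))y_i^2$ uniformly in $i$. Also $\operatorname{Var}\sum R_i\le\sum y_i^4\to0$. Thus $\sum R_i-\beta\|\mathbf y\|^2\to0$ in probability. The gradient of $\sum R_i$ in $\mathbf y$ has norm at most $2\|\mathbf y\|$, so a finite net of parameters makes this convergence uniform.

Finally, the vectors $[\mathbf Q_I\ \mathbf B_I]^T\psi(\boldsymbol\xi_I)$ and $\sqrt\nu\,[\mathbf Q_I\ \mathbf B_I]^T\mathbf g_I$ have the same bounded covariance. Lindeberg's theorem, applied along subsequences, shows that their Prokhorov distance tends to zero. We may therefore couple $\boldsymbol\xi_I$ and $\mathbf g_I$, independently of $(\boldsymbol\xi_J,\mathbf w)$, so that the difference of these vectors tends to zero in probability. □

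### G. Proof of Lemma 5

*Part (a).* Take any admissible split, for example $J=\{i:\|\mathbf q_i\|^2\ge\sqrt{\mu_n}\}$. Then $\mathbf B_I^T\mathbf B_I\to p\mathbf I$. Let $\boldsymbol\Sigma$ be the covariance of $\boldsymbol\zeta$, and let $\tilde{\boldsymbol\Pi}$ be the projector onto $\tilde V$. Since $m-\nu/\beta=p\beta\lambda_c$,
$$\mathbf M:=(m\mathbf I-\boldsymbol\Sigma)_+=\beta\,(p\lambda_c\mathbf I-\mathbf B_I\boldsymbol\Lambda\mathbf B_I^T)_+ .$$
We extend $\mathbf M$ by zero on $J$ when needed.

We change the covariance of $\boldsymbol\zeta$ in two steps. First, lowering it to $m\mathbf I-\mathbf M\preceq\boldsymbol\Sigma$ cannot increase $\mathbb E\Phi_{\tilde V}$, by convexity. Second, adding an independent $\mathbf y\sim\mathcal N(\mathbf 0,\mathbf M)$ raises the covariance to $m\mathbf I$. This increases $\mathbb E\Phi_{\tilde V}$ by at most $\operatorname{tr}\mathbf M(\mathbf I-\tilde{\boldsymbol\Pi})$, as we see by adding $(\mathbf I-\tilde{\boldsymbol\Pi})\mathbf y$ to the optimal residual and using $h_i''\le2$. Consequently,
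$$\mathbb E\Phi_{\tilde V}(\boldsymbol\xi_J,\boldsymbol\zeta)\ge(|\Omega|-d)m+\mathcal D(\tilde V)-\operatorname{tr}\mathbf M+\operatorname{tr}\mathbf M\tilde{\boldsymbol\Pi}.$$
Moreover,
$$\operatorname{tr}\mathbf M=p\beta\Big[(|I|-r)\lambda_c+\sum_j(\lambda_c-\lambda_j)_+\Big]+o(1).$$
Substituting into Lemma 4 gives
$$F_\Omega(V)\ge F^*+(r-d)m+\mathcal D(\tilde V)+\operatorname{tr}\mathbf M\tilde{\boldsymbol\Pi}-o(1).\tag{7}$$
The three terms after $F^*$ are nonnegative, the second by Proposition 1(a). This proves (a).

*Part (b), Stage I: The large rows are axes.* By (7), $d=r$ eventually and $\mathcal D(\tilde V)\to0$. Since $\tilde{\mathbf Q}^T\tilde{\mathbf Q}\preceq\mathbf I$, we have $\tilde{\boldsymbol\Pi}\succeq\tilde{\mathbf Q}\tilde{\mathbf Q}^T$. For $i\in J$, therefore,
$$\tilde\Pi_{ii}\ge\|\mathbf q_i\|^2,\qquad 1-\tilde\Pi_{ii}=\operatorname{dist}^2(\mathbf e_i,\tilde V)\ge\beta(1-\|\mathbf q_i\|^2).$$
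Proposition 1(b) and admissibility now give $\max_{i\in\Omega}\|\mathbf q_i\|^2(1-\|\mathbf q_i\|^2)\to0$. Hence $J=\{i:\|\mathbf q_i\|^2\ge1/2\}$ also defines an admissible split, and $\operatorname{dist}(\mathbf e_i,V)\to0$ for $i\in J$. We use this split from now on.

*Stage II: $V$ contains nothing else but strong directions.* Write $\mathbf B_I=\sqrt p\,\hat{\mathbf B}+o(1)$ with $\hat{\mathbf B}$ orthonormal. Let $\mathbf P_k$ project onto the first $k$ columns of $\hat{\mathbf B}$. The positive part is 1-Lipschitz in Frobenius norm, so $\mathbf M$ is within $o(1)$ of
$$p\beta(\lambda_c\mathbf I-\hat{\mathbf B}\boldsymbol\Lambda\hat{\mathbf B}^T)_+\succeq c\,(\mathbf I-\mathbf P_k),$$
with a constant $c>0$. By (7), $\operatorname{tr}\mathbf M\tilde{\boldsymbol\Pi}\to0$, and hence $\|(\mathbf I-\mathbf P_k)\mathbf Q_I\|_F\to0$. Every unit vector of $V$ thus lies within $o(1)$ of one space of dimension $k+|J|$. It follows that $r\le k+|J|$.

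*Stage III: $V$ contains the strong directions.* Fix $j\le k$, and define the even convex function
$$\varphi(\theta)=\mathbb E\min_{\mathbf z\in V}L_{\boldsymbol\xi_\Omega}\Big(\mathbf z-\theta\mathbf b_j-\sum_{l\ne j}w_l\mathbf b_l\Big).$$
Choose $\lambda'\in(\lambda_c,\lambda_j)$. Replacing $\lambda_j$ by $\lambda'$ leaves $F^*$ unchanged, so part (a) gives
$$\mathbb E\varphi(\sqrt{\lambda_j}\,g)-\mathbb E\varphi(\sqrt{\lambda'}\,g)\le o(1).\tag{8}$$

Suppose $\operatorname{dist}(\mathbf b_j,V)\ge\delta$ along a subsequence. Jensen's inequality and Lemma 3 give $\varphi(\theta)\ge\tau\delta|\theta|-C$, while $\varphi(0)\le C$. Thus $\varphi$ is nondecreasing on $[0,\infty)$, with slope at least $\tau\delta/2$ beyond $4C/(\tau\delta)$. The left side of (8) is then bounded below by a positive constant, a contradiction.

The $k+|J|$ vectors $\mathbf b_j/\sqrt p$ and $\mathbf e_i$ are asymptotically orthonormal and approach $V$. So $k+|J|\le r$ as well. □

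### H. Proof of Theorem 2

The rows of $[\mathbf U_n\ \mathbf A]$ tend to zero uniformly. By Chebyshev's inequality, its Gram matrix on $\Omega$ differs from $p$ times its full Gram matrix by $o(1)$, outside a set of masks of vanishing probability.

For any sequence of the remaining masks, $J=\emptyset$ is admissible, and $\Phi_{\tilde V}$ is the squared distance to $V=\operatorname{span}(\mathbf U_n)_\Omega$. Lemma 4 gives
$$F_\Omega(V)=-d\nu/\beta+\beta\sum_j\lambda_j\operatorname{dist}^2(\mathbf b_j,V)+o(1).$$
The Gram matrices show that $\operatorname{dist}^2(\mathbf b_j,V)=p\operatorname{dist}^2(\mathbf a_j,\operatorname{span}\mathbf U_n)+o(1)$. Since $F_\Omega$ is bounded, the theorem follows from (1). □

The same proof applies if a fixed number of coordinates is removed from $\Omega$.

### I. Proof of Theorem 3

The lower bound is Proposition 1(a) with $J=\Omega$ and $I=\emptyset$.

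For the upper bound, take $l\le N$ and $\theta>0$, and consider the $l$-dimensional space
$$T_{N,l,\theta}=\{(\theta^iP(i))_{i\le N}:\ P\text{ a polynomial of degree less than }l\}.$$
Let $S$ consist of the first $\min(l,|\Omega|)$ observed indices, and let $P_j$, $j\in S$, be their Lagrange polynomials. The vector with entries
$$z_i=\sum_{j\in S}\theta^{i-j}\xi_jP_j(i)$$
belongs to $T_{N,l,\theta}$ and equals $\boldsymbol\xi$ on $S$. On $\Omega\setminus S$, it tends to zero in $L^1$ as $\theta\to0$. Its expected loss therefore tends to $m\,\mathbb E(|\Omega|-l)_+$. Taking $N=n$ and $l=r$ proves the formula.

For $p=1$, coordinate subspaces attain the bound. Conversely, apply Proposition 1(b) to a constant sequence. Every minimizer has all $\Pi_{ii}\in\{0,1\}$, so it is a coordinate subspace. □

### J. Proof of Theorem 1

Proposition 4 gives $\lambda_c>0$.

*Lower bound.* For any sequence $\mathbf U_n$, put $Z_n=F_\Omega(\operatorname{span}(\mathbf U_n)_\Omega)-F^*$. We have $\mathbb E\|\mathbf B^T\mathbf B-p\mathbf I\|_F^2\le r\mu_n^2$. Lemma 5(a) and the bound $|Z_n|\le C$ then give
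$$\mathbb E(-Z_n)_+\to0.\tag{9}$$
By (1), $\inf f\ge npm+F^*-o(1)$.

*Upper bound.* Let $k$ count the $\lambda_j>\lambda_c$. Use $T_{N,r-k,\theta}$ on the first $N$ coordinates, and the restrictions of $\mathbf a_1,\dots,\mathbf a_k$ on the others. The loss splits between these two blocks.

On the first block, the signal changes the expected loss by at most $2\tau N\mu_n\mathbb E\|\mathbf w\|$. Let $n\to\infty$, then $\theta\to0$, then $N\to\infty$. By Appendices H and I,
$$\limsup\,(\inf f-npm)\le-(r-k)m-\frac{k\nu}\beta+p\beta\sum_{j>k}\lambda_j=F^* .$$
This proves (a).

*Near-minimizers.* Now $\mathbb EZ_n\to0$, so (9) gives $\mathbb E|Z_n|\to0$. We will choose one mask that reveals the whole subspace.

Let $W$ be the span of $\mathbf U_n$ and $\mathbf A$, and let $\mathbf o_i$ be the rows of an orthonormal basis of $W$. Choose $\delta_n\to0$ so slowly that
$$p^{-2r/\delta_n}\,\mathbb E|Z_n|\to0,\qquad \mu_n^2/\delta_n\to0 .$$
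Put $K=\{i:\|\mathbf o_i\|^2\ge\delta_n\}$, so that $|K|\le2r/\delta_n$. Let
$$\boldsymbol\Delta=\sum_{i\notin K}(1\{i\in\Omega\}-p)\,\mathbf o_i\mathbf o_i^T .$$
Conditionally on $K\subseteq\Omega$, we have $\mathbb E|Z_n|\to0$ and $\mathbb E\|\boldsymbol\Delta\|_F^2\le2r\delta_n$. We can therefore select deterministic masks $\Omega\supseteq K$ with $Z_n\to0$ and $\boldsymbol\Delta\to\mathbf 0$.

Since $\|\mathbf A_K\|_F\to0$, these masks satisfy $\mathbf B^T\mathbf B\to p\mathbf I$. Lemma 5(b) thus supplies a set $J_n$ of $r-k$ coordinates.

For $\mathbf y\in W$ and $\mathbf y'$ supported on $K$, the definition of $\boldsymbol\Delta$ gives
$$\|(\mathbf y+\mathbf y')_\Omega\|^2\ge p\|\mathbf y+\mathbf y'\|^2-\|\boldsymbol\Delta\|\,\|\mathbf y\|^2.\tag{10}$$
In particular, $(\mathbf U_n)_\Omega^T(\mathbf U_n)_\Omega\succeq(p/2)\mathbf I$ eventually. So $\|\mathbf q_i\|^2\le2\delta_n/p$ outside $K$, and $J_n\subseteq K$.

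Let $\mathbf v$ be one of the vectors $\mathbf a_j$ ($j\le k$) or $\mathbf e_i$ ($i\in J_n$). By Lemma 5(b), some $\mathbf z\in\operatorname{span}\mathbf U_n$ satisfies $\|(\mathbf z-\mathbf v)_\Omega\|\to0$. Inequality (10), applied to $\mathbf z$, shows that $\mathbf z$ is bounded. Applied to $\mathbf z-\mathbf v$, it then shows that $\|\mathbf z-\mathbf v\|\to0$.

These $r$ vectors $\mathbf v$ are asymptotically orthonormal, and they approach the $r$-dimensional space $\operatorname{span}\mathbf U_n$. This proves (b). □
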